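# UNIQUENESS OF WEIGHTS AND POISSON STABILITY OF ANALYTIC ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a neural net is fitted to data, one would like to know whether the function that it computes determines its weights. The neurons can always be relabeled, and if the activation $\sigma$ is odd the signs at any node can be reversed. For nets with one hidden layer, the absence of further ambiguities comes down to the linear independence of the functions $\sigma(bx+\beta)$, the *independence property* **IP**. Sussmann [12] proved it for $\tanh$. Albertini, Sontag, and Maillot [1] derived it from a more general hypothesis: $\sigma$ is analytic on a strip, with exactly one singularity on each boundary line. They pointed out that polynomials, periodic functions, and the exponential fail the property, and that a characterization seemed hard to obtain.

Later work has mostly relied on further explicit information about $\sigma$. Kůrková and Kainen [10] reduced uniqueness, for bounded and asymptotically constant activations, to the absence of certain functional equations; see Ito [8] for the common activations. Fefferman [7] and Vlačić and Bölcskei [13] used poles to treat several layers, for $\tanh$ and related meromorphic functions. Zhang [15] dealt with generic analytic activations and some special classes. The same equations arise in wavelet theory, where it is known that compactly supported refinable functions cannot be smooth [6, 14]. In that setting Bourouihiya [4] proved independence for square integrable functions whose Fourier transforms behave regularly at infinity. Bounded solutions were studied in [3], for equations that express $\sigma$ as an average of its rescaled copies.

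Here we ask what a dependence forces upon an *arbitrary* real-analytic function of polynomial growth. The answer is a weak form of periodicity. If finitely many functions $\sigma(bx+\beta)$ with $b>0$ are dependent, then every bounded function obtained by filtering $\sigma$ is Poisson stable, that is, a limit of its own distant translates. Nothing is assumed about singularities, integrability, or limits at infinity. For odd or even $\sigma$, a failure of Poisson stability in a single frequency band therefore implies **IP**. We also characterize **IP** exactly for odd or even analytic functions that are asymptotic to a finite sum of periodic functions with polynomial coefficients. An example shows that "real-analytic" cannot be replaced by "infinitely differentiable."

## 2 Single-Hidden Layer Nets

A net with activation $\sigma:\mathbb R\to\mathbb R$ and input $y\in\mathbb R^m$ computes $c_0+\sum_i c_i\sigma(B_iy+\beta_i)$. It is *irreducible* if $c_i\ne0$ and $B_i\ne 0$ for all $i\ge1$, and $(B_i,\beta_i)\ne\pm(B_j,\beta_j)$ for $i\ne j$. As in [1], $\sigma$ satisfies **IP** if
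$$1,\ \sigma(b_1x+\beta_1),\ \dots,\ \sigma(b_lx+\beta_l)$$
are linearly independent whenever all $b_i\neq0$ and $(b_i,\beta_i)\ne\pm(b_j,\beta_j)$ for $i\neq j$. By Lemma 2.2 of [1], if $\sigma$ is odd and satisfies **IP**, then two irreducible nets that compute the same function differ only by node permutations and sign flips. Each criterion for **IP** given below is thus, for odd $\sigma$, a uniqueness theorem for weights.

### 2.1 Dependent Activations

**Definition 2.1** The function $\sigma$ is *dependent* if some nontrivial combination $\sum_i c_i\sigma(b_ix+\beta_i)$, with distinct pairs $(b_i,\beta_i)$ and all $b_i>0$, is a polynomial. It is *symmetric* if $\sigma(x)+\sigma(-x)$ or $\sigma(x)-\sigma(-x)$ is a polynomial. □

Odd and even functions are symmetric, and so are the standard sigmoid and $\log(1+e^x)$. By reversing the signs of those pairs for which $b_i<0$, one sees that a symmetric function which is not dependent satisfies **IP**.

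We write $\hat\sigma(\xi)=\int\sigma(x)e^{-i\xi x}dx$, in the sense of tempered distributions.

**Definition 2.2** A continuous $u:\mathbb R\to\mathbb C$ is *Poisson stable* if there are $T_n\to+\infty$ such that $u(x+T_n)\to u(x)$ uniformly on compact sets. It is a *filtered version* of $\sigma$ if $\hat u=\Psi\hat\sigma$, where $\Psi$ is smooth and $\Psi$ and each of its derivatives have polynomial growth. □

Examples of filtered versions are $\sigma$ itself, its finite differences, its convolutions with Schwartz functions, and those of its derivatives that have polynomial growth. Our main result, proved in Section 3, is as follows.

**Theorem 1** *Assume that $\sigma$ is real-analytic, of polynomial growth, and dependent. Then every bounded filtered version of $\sigma$ is Poisson stable.*

After an affine change of the variable $x$, a dependence takes the form
$$\sum_{j=0}^d\ \sum_{t\in\Theta_j}c_{jt}\,\sigma\Big(\frac{x+t}{a_j}\Big)=\text{a polynomial},\qquad 1=a_0<a_1<\dots<a_d, \tag{1}$$
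where the $\Theta_j$ are finite sets, all $c_{jt}\neq0$, and $\min\Theta_0=0$. We let $\tau=\max\Theta_0$.

Singularities must recur as well, whatever the growth of $\sigma$. The next remark is a small extension of the argument in [1].

**Lemma 2.3** Let $\sigma$ be holomorphic on $|\mathrm{Im}\,z|<\lambda$, and let $Y$ be the set of real $y$ such that $\sigma$ has no continuation to a neighborhood of $y+i\lambda$. If (1) holds, then $Y$ is empty or meets every closed interval of length $\tau$.

*Proof.* The terms of (1) with $j\geq1$ continue across the line $\mathrm{Im}\,z=\lambda$, hence so does the sum of the terms with $j=0$. Therefore $(x+\Theta_0)\cap Y$ is never a single point. Given $y\in Y$, the choices $x=y$ and $x=y-\tau$ produce points of $Y$ in $(y,y+\tau]$ and in $[y-\tau,y)$. As $Y$ is closed, the claim follows. ∎

### 2.2 The Property IP

**Corollary 2.4** A symmetric real-analytic function $\sigma$ satisfies **IP** in each of these cases:

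1. Some derivative $\sigma^{(r)}$, $r\ge0$, is bounded and not Poisson stable.
2. $\sigma$ has polynomial growth, and the restriction of $\hat\sigma$ to some open interval is a nonzero integrable function.
3. $\sigma$ is holomorphic on a strip for which the set $Y$ is nonempty and misses arbitrarily long intervals.

*Proof.* In the first case apply Theorem 1 with $\Psi=(i\xi)^r$. In the second, take $\Psi$ with compact support in the interval and $\Psi\hat\sigma\ne0$. The filtered version is nonzero and tends to zero at infinity, so it is not Poisson stable. The third case is Lemma 2.3. ∎

Case 1 applies to any bounded $\sigma$ with $\limsup_{x\to+\infty}|\sigma(x)|<\sup|\sigma|$, however irregular its tails. Case 2 covers, for instance, the entire function $x^5\cos x^2$. For symmetric $\sigma$, Theorem 1 of [1] is the instance of case 3 in which $Y$ is one point.

**Theorem 2** *Let $\sigma$ be symmetric and real-analytic. Assume that, for some $r\geq0$, $\sigma^{(r)}(x)-h(x)\to0$ as $x\to+\infty$, where*
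$$h(x)=\sum_{j=1}^n x^{k_j}h_j(x),$$
*the $k_j$ are nonnegative integers, and the $h_j$ are continuous periodic functions with arbitrary periods. Then $\sigma$ satisfies* **IP** *if and only if $\sigma^{(r)}\neq h$.*

*Proof.* By symmetry, $\sigma^{(r)}$ is asymptotic at $-\infty$ to a function $\tilde h$ of the same form. In particular $\sigma$ has polynomial growth. Let $\Delta_pv(x)=v(x+p)-v(x)$. Some nonempty product $\Delta$ of operators $\Delta_p$, $p>0$, annihilates both $h$ and $\tilde h$. Then $\Delta\sigma^{(r)}$ is a filtered version of $\sigma$ that tends to zero at $\pm\infty$.

If **IP** fails, Theorem 1 gives $\Delta\sigma^{(r)}=0$, so $\Delta(\sigma^{(r)}-h)=0$. Each $\Delta_p$ acts injectively on the functions that tend to zero at $+\infty$, and thus $\sigma^{(r)}=h$. Conversely, if $\sigma^{(r)}=h$ then $\Delta\sigma$ is a polynomial. Further differences annihilate it, which contradicts **IP**. ∎

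So $\operatorname{erf}x+x\cos x$ satisfies **IP**, and so does $\operatorname{erf}x+\sin x/(2+\cos x)$, whose poles repeat periodically.

**Remark 2.5** One cannot replace "Poisson stable" by "periodic" in Theorem 1. The function $\sigma(x)=\sum_{k\ge0}2^{-k}\sin(2^{-k}x)$ is bounded, entire, and not periodic, yet it is dependent because $\sigma(x)-\frac12\sigma(x/2)=\sin x$. The dependent function $x\cos x$ shows that the filtered version must be assumed bounded. Theorem 1 is only a necessary condition, and we do not characterize **IP** among all analytic functions. □

**Remark 2.6** Some hypothesis such as symmetry is needed in order to allow slopes of both signs. The function $\sigma(x)=\tanh(x-1)$ has one singularity on each boundary line of its strip, but $\sigma(x)+\sigma(2-x)=0$. In Theorem 1 of [1] the singularity should therefore be taken on the imaginary axis; so read, that result needs no symmetry. For nonsymmetric $\sigma$, our results concern positive slopes only. □

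## 3 Proof of Theorem 1

We first show that $\hat\sigma$ is concentrated, up to an error $e^{-cN}$, near a set of about $N$ points. Dirichlet's box principle then supplies return times, as in the classical theory of sets of uniqueness [9]. The difficulty is that $N$ points are slightly too many for the box principle. An arithmetic lemma will allow us to discard most of them.

Fix $\sigma$ as in the theorem and an equation (1). The letters $c,C$ denote positive constants that may change from line to line, and $N$ is a large real parameter. Put $f=\hat\sigma$ and $P_j(\zeta)=a_j\sum_t c_{jt}e^{it\zeta}$. Then
$$\sum_{j=0}^dP_j(\xi)f(a_j\xi)=0\quad\text{on }\mathbb R\setminus\{0\}. \tag{2}$$

Let $P=P_0$, and let $Z$ be the set of its complex zeros. We use the following standard facts. The zeros lie in a horizontal strip. Their number in a disc of radius 1, counted with multiplicity, is uniformly bounded. Finally, there is an integer $\nu$ such that, if $0<r\le1$ and $\operatorname{dist}(\zeta,Z)\ge r$,
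$$|P(\zeta)|\ge c\,r^\nu\max(1,e^{-\tau\,\mathrm{Im}\,\zeta}),\qquad |P'(\zeta)/P(\zeta)|\le C/r. \tag{3}$$
(Outside a strip, one term of $P$ dominates. Inside it, apply Hurwitz's theorem to the real translates of $P$, which form a normal family with no identically zero limit.)

### 3.1 Concentration of the Spectrum

Write $\|\varphi\|_m$ for the largest supremum of the derivatives of $\varphi$ of orders $0,\dots,m$.

**Lemma 3.1** There is an $m$ such that $|\langle f,\varphi\rangle|\le Ce^{-cX}\|\varphi\|_m$ for all $X\ge2$ and all smooth $\varphi$ supported in $X\le|\xi|\le4X$.

*Proof.* Solving (1) for the term with $j=0$ and $t=\tau$, we express $\sigma(x)$ as a polynomial plus a combination of terms $\sigma(\alpha x+\beta)$ with $0<\alpha\le1$. For some $\kappa>0$ and all large $x$, each of these has $0\le\alpha x+\beta\le x-\kappa$. Start from a long, thin rectangle on which $\sigma$ is holomorphic and bounded. The formula continues $\sigma$ to the right in steps of length $\kappa$, keeping the height of the rectangle. Each step multiplies the bound by a constant and adds a polynomial term. The term with $t=0$ serves in the same way on the left. Hence, for some $\lambda,A>0$, $\sigma$ is holomorphic on $|\mathrm{Im}\,z|<2\lambda$ and satisfies $|\sigma(z)|\le Ce^{A|\mathrm{Re}\,z|}$ there.

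For $\zeta=\xi+i\eta$ with $\xi\ge1$ and $\eta\ne0$, define
$$F(\zeta)=\int_{-i\lambda}^{\pm\infty}\sigma(z)e^{-i\zeta z}\,dz .$$
The path goes vertically to $0$ and then along the real axis, towards $+\infty$ if $\eta<0$ and towards $-\infty$ if $\eta>0$. By polynomial growth, $F$ is holomorphic, and it is bounded on $|\eta|\ge y$ for each $y>0$. If $|\eta|\ge A+1$ we may move the path to the line $\mathrm{Im}\,z=-\lambda$, so that
$$|F(\zeta)|\le Ce^{-\lambda\xi}. \tag{4}$$

Now let $0<|\eta|\le A+2$, and integrate (1) against $e^{-i\zeta z}$ along the path that defines $F(\zeta)$. The term $\sigma((z+t)/a)$ gives
$$ae^{it\zeta}\Big(F(a\zeta)+\int_{(t-i\lambda)/a}^{-i\lambda}\sigma(w)e^{-ia\zeta w}dw\Big).$$
The last integral is $O(e^{-\lambda\xi})$, since $\mathrm{Im}\,w\le-\lambda/a$ on the segment. The contribution of the polynomial is also $O(e^{-\lambda\xi})$. Thus
$$\Big|\sum_jP_j(\zeta)F(a_j\zeta)\Big|\le Ce^{-\lambda\xi}. \tag{5}$$

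Let $M(X,y)$ be the supremum of $|F|$ on $\xi\ge X$, $|\eta|\ge y$, and let $y_*=\min(y,1)$. Choose $q\in(1,2]$ and $\epsilon\in(0,1/2]$ with $(1-\epsilon)a_j\ge q$ for all $j\ge1$. Every point is the center of a circle of radius at most $\epsilon y_*$ on which $|P|\ge cy_*^\nu$. By (4), (5), and the maximum principle,
$$M(X,y)\le Cy_*^{-\nu}\big(e^{-\lambda X}+M(qX,qy)\big)\qquad(X\ge2).$$
We iterate this inequality; the remainder tends to zero by (4). Since $q^k\ge(q-1)(k+1)$, we obtain for $y\le1$
$$M(X,y)\le\sum_{k\ge1}\big(Cy^{-\nu}e^{-\lambda(q-1)X}\big)^k .$$
Take $y=e^{-c_1X}$ with $c_1=\lambda(q-1)/(\nu+1)$. Then $M(X,y)\le Cy$ for large $X$.

The Fourier transform of $\sigma(x)e^{-y|x|}$ equals $F(\xi-iy)-F(\xi+iy)+O(y)$. It is therefore $O(y)$ for $\xi\ge X$ and, as $\sigma$ is real, also for $\xi\le-X$. Consequently
$$|\langle f,\varphi\rangle|=\Big|\int\sigma\hat\varphi\Big|\le Cy\int|\varphi|+y\int|x\,\sigma(x)\hat\varphi(x)|\,dx\le CXy\,\|\varphi\|_m$$
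if $m$ is large enough in terms of the growth of $\sigma$. This proves the lemma for large $X$, and for bounded $X$ it is clear. ∎

Let $S_N$ be the set of products of $a_1,\dots,a_d$, with repetitions allowed and including $1$, that do not exceed $4N^2$. Put
$$Z_N=\{z/s:\ z\in Z,\ |z|\le5N,\ s\in S_N\},\qquad \delta_N=\exp(-N/\log^2N).$$
Then $|S_N|\le C(\log N)^d$ and $|Z_N|\le CN(\log N)^d$. The next proof iterates (2) towards high frequencies, a device also used in [4].

**Lemma 3.2** For large $N$, $|\langle f,\varphi\rangle|\le e^{-cN}\|\varphi\|_m$ for every $\varphi\in C_c^\infty$ whose support lies in $|\xi|\ge1/N$ and at distance at least $\delta_N$ from $Z_N$.

*Proof.* A dyadic partition of unity splits $\varphi$ into pieces supported in $X\le|\xi|\le4X$, with $X=2^k\ge1/(4N)$ and norms at most $CN^m\|\varphi\|_m$. Lemma 3.1 handles the sum of the pieces with $X>N$. There are $O(\log N)$ others; fix one.

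Let $s$ be a product of the $a_j$ with $sX\le N$. Then $s\in S_N$, and $\operatorname{dist}(s\xi,Z)\ge\delta_N$ on the support of the piece. For any $\phi$ with support in the same set, (2) gives
$$\langle f(s\xi),\phi\rangle=-\sum_{j\ge1}\Big\langle f(sa_j\xi),\frac{P_j(s\xi)}{P(s\xi)}\,\phi\Big\rangle .$$
By (3), the norms of the new test functions are at most $CN^{2m}\delta_N^{-(m+1)\nu}\|\phi\|_m$.

Start with $s=1$, and apply this formula to each resulting term until $sX>N$. The depth is $O(\log N)$, so the number of terms and the growth of the norms together cost a factor $\exp(O(N/\log N))$. Each final term has the form $s^{-1}\langle f,\phi(\cdot/s)\rangle$, which is at most $Ce^{-cN}\|\phi\|_m$ in modulus by Lemma 3.1. ∎

### 3.2 Nearby Zeros

The parameters in (1) may be extremely well approximable by algebraic numbers. We need scales at which every such approximation is either poor or nearly exact.

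Let $\theta\in\mathbb R^p$ list the numbers $a_j$, $1/a_j$, and the $t$ and $c_{0t}$ for $t\in\Theta_0$. A number has *size at most $H$* if it equals $G(\theta)$, where $G$ is an integer polynomial of degree at most $H$ whose coefficients have moduli adding up to at most $e^H$.

Recall Siegel's lemma ([2], Section 2.9). A homogeneous linear system in $n$ unknowns, with at most $n/2$ equations and integer coefficients bounded by $K\geq1$, has a nonzero integer solution bounded by $nK$. We apply it in the manner usual in transcendence theory.

**Lemma 3.3** For each $B>0$ there are arbitrarily large $N$ such that no number of size at most $(\log N)^B$ has its modulus in $[e^{-N^2},e^{-N^{1/4}}]$.

*Proof.* Suppose not. Take $N_0$ large, $N_k=N_0^{10^k}$ for $k=0,\dots,p$, and $H=(\log N_p)^B$. There are numbers $G_k(\theta)$ of size at most $H$ such that $\ell_k=-\log|G_k(\theta)|$ lies in $[N_k^{1/4},N_k^2]$. In particular $\ell_{k+1}\ge N_0^{1/2}\ell_k$.

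Let $D=\lceil2(2(p+1)H)^p\rceil$. The $D^{p+1}$ polynomials $G_0^{e_0}\cdots G_p^{e_p}$, $0\le e_k<D$, have degree at most $(p+1)DH$. They therefore involve at most $D^{p+1}/2$ monomials. By Siegel's lemma, they satisfy a nontrivial linear relation with integer coefficients bounded by $\exp((\log N_0)^{O(1)})$.

Evaluate this relation at $\theta$. Among the exponent vectors that occur, select the least in lexicographic order, comparing $e_p$ first. Any other product that occurs, divided by the selected one, has modulus at most
$$\max_k\ \exp\Big(-\ell_k+D\sum_{i<k}\ell_i\Big)\le e^{-\ell_0/2}.$$
Since $\ell_0\ge N_0^{1/4}$, the selected term cannot be canceled. ∎

From now on, $D=\lceil(\log N)^{2d+4}\rceil$.

**Lemma 3.4** There are arbitrarily large $N$ with the following property. Let $s\le s'$ belong to $S_N$, let $b=s/s'$, and let $E(\zeta)=P(\zeta)P(b\zeta)$. Then at most $CN/D$ zeros $z$ of $E$ with $|z|\le6N$ and $|\mathrm{Im}\,z|\le1$ have a companion zero $z'$ of $E$ such that
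$$e^{-N}\le|z-z'|\le e^{-N^{2/5}}. \tag{6}$$

The idea is to cancel an approximate common factor of $E$ and $E'$, detecting it by singular values as is done for polynomials in [5]. What remains yields a function that has few zeros and yet vanishes near each such $z$.

*Proof.* We may assume that $\tau>0$, since otherwise $E$ has no zeros. Let $L$ denote any quantity bounded by a fixed power of $\log N$. The exponents that occur depend only on (1), so Lemma 3.3 provides $N$ for which its conclusion holds for all the numbers of size $L$ used below. Call a function *negligible* if it is bounded by $\exp(-N^{3/2}+O(N))$ on $|\zeta|\le30N$.

Write $E=\sum_{\omega\in\Omega}e_\omega e^{i\omega\zeta}$, where $\Omega=\Theta_0+b\Theta_0\subseteq[0,w]$ and $w=(1+b)\tau$. Put $E_1=E'/i$. The numbers $b,\omega,e_\omega$ have size $L$, and $1/(4N^2)\le b\le 1$. The function $E$ has $O(1)$ zeros in each unit disc and $O(N)$ zeros in $|\zeta|\le31N$. By (3), at distance at least $r\in(0,1]$ from these and all its other zeros,
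$$|E(\zeta)|\ge c\,(br^2)^\nu\max(1,e^{-w\,\mathrm{Im}\,\zeta}),\qquad|E_1/E|\le C/r. \tag{7}$$

*Step 1: a nearly invariant set of frequencies.* Let $h=w/D$ and $J=D^2$. Let $\Gamma_j=h\mathbb Z+\Omega+\dots+\Omega$, with $j$ copies of $\Omega$. These sets increase with $j$, as $0\in\Omega$. If $\gamma,\gamma'\in\Gamma_J$ and $|\gamma-\gamma'|\le1$, then $D(\gamma-\gamma')$ has size $L$. Hence two points of $\Gamma_J$ are either *close*, meaning within $e^{-N^2}$ of each other, or at least $e^{-N^{1/4}}/D$ apart. Closeness is thus an equivalence relation, invariant under $h\mathbb Z$.

Let $n_j$ count, modulo $h\mathbb Z$, the classes that meet $\Gamma_j$. Since $1\le n_j\le(j+1)^{|\Omega|}$, there is a $j<J$ for which $n=n_j$ and $n'=n_{j+1}$ satisfy
$$n'\le\Big(1+\frac1{4D}\Big)n .$$
Choose $h$-periodic sets of representatives $\Lambda\subseteq\Gamma_j$ and $\Lambda'\subseteq\Gamma_{j+1}$, with $h\mathbb Z\subseteq\Lambda\subseteq\Lambda'$.

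Let $V_k$ be the real span of the functions $e^{i\gamma\zeta}$ with $\gamma\in\Lambda\cap[0,kh)$, and define $V'_k$ in the same way from $\Lambda'$. Their dimensions are $kn$ and $kn'$. We give them the Euclidean norm of the coefficients. For $1\le k\le2D$, define a linear map
$$\Phi_k:V_k\times V_k\to V'_{k+D}$$
by expanding $AE+BE_1$ and replacing each frequency by its representative in $\Lambda'$. The representatives stay in $[0,(k+D)h)$ because $h\mathbb Z\subseteq\Lambda$. For $(A,B)$ of norm one, $\Phi_k(A,B)-(AE+BE_1)$ is negligible.

*Step 2: the auxiliary function.* The matrix of $\Phi_k$ has at most $L$ rows and columns, and its entries are bounded and of size $L$. So $\det(\Phi_k^{T}\Phi_k)$ has size $L$. By the choice of $N$, the minimum of the norm of $\Phi_k$ on the unit sphere is either at least $e^{-N^{1/4}}$ or at most $e^{-N^{3/2}}$. The second alternative holds for $k=2D$, since $4Dn>3Dn'$. Let $k$ be the least index for which it holds. There is then a pair $(A_1,B_1)\in V_k\times V_k$ of norm one such that
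$$A_1E+B_1E_1\ \text{ is negligible}. \tag{8}$$

If $k\ge2$, the requirement $\Phi_{k-1}(A,B)\in V'_{D-k+2}$ imposes at most $(2k-3)n'<(2k-2)n$ linear conditions. Hence some pair $(A_2,B_2)$ of norm one meets it, and $G=\Phi_{k-1}(A_2,B_2)$ has norm at least $e^{-N^{1/4}}$. If $k=1$, take $A_2=1$, $B_2=0$, and $G=\Phi_1(1,0)\in V'_{D+1}$. The constant term of $G$ is then $c_{00}^2$, because the nonzero elements of $\Omega$ are at least $cb$, so the same lower bound holds.

In both cases the frequencies of $B_1G$ lie in $[0,w+2h]$. Set $W=A_2B_1-A_1B_2$. From the identity
$$WE=B_1(A_2E+B_2E_1)-B_2(A_1E+B_1E_1)$$
we see that
$$WE-B_1G\ \text{ is negligible}. \tag{9}$$

*Step 3: lower bounds.* Fix $z$ with $|z|\le6N$ and $|\mathrm{Im}\,z|\le1$. All our functions are bounded by $L$ on discs of bounded radius about $z$. Call such a function $g$ *large near $z$* if $\max|g|\ge\exp(-N^{1/4}L)$ on a disc $|\zeta-z|\le R$ with $R=O(1)$.

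Apply Poisson's inequality to the nonnegative superharmonic function $\log L-\log|g|$. It shows that, if $g$ is large, the mean of $\log|g|$ on $|\zeta-z|=2R$ is at least $-N^{1/4}L$. This has two consequences. A product of two large functions is large. Also, a large function with no zero in $|\zeta-z|\le2R$ satisfies $|g(z)|\ge\exp(-N^{1/4}L)$.

Any $g\in V'_{3D}$ of norm at least $e^{-N^{1/4}}$ is large near $z$. To see this, isolate its largest coefficient, say that of $e^{i\gamma\zeta}$, with the operator $\prod_{\gamma'\ne\gamma}(d/d\zeta-i\gamma')$. Then use Cauchy's estimates, noting that there are at most $L$ frequencies and that they are $e^{-N^{1/4}}/D$ apart.

Thus $G$ is large, and so is at least one of $A_1,B_1$. By (7), $E$ is large. If $A_1$ is large, then so is $A_1E$, and (8) shows that $B_1$ is large too. In every case, then, $B_1G$ is large, and (9) implies that $W$ is large near $z$.

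*Step 4: $W$ has few zeros.* Choose a circle about the origin, with radius in $[29N,30N]$, at distance at least $c$ from the zeros of $E$. On it, (7) and (9) give
$$|W|\le L\,b^{-\nu}e^{60hN}.$$
Since $W$ is large near $0$, we have $|W(\zeta_0)|\ge\exp(-N^{1/4}L)$ at some point $\zeta_0=O(1)$. By Jensen's formula centered at $\zeta_0$, the number of zeros of $W$ in $|\zeta|\le7N$ is $O(hN+N^{1/4}L)=O(N/D)$.

*Step 5: $W$ vanishes near each zero to be counted.* Let $z,z'$ be as in the statement, and put $r=|z-z'|$. Choose a circle $\mathcal C$ about $z$, with radius in $[2r,3r]$, at distance at least $cr$ from the zeros of $E$. By (6), (7), and (8), on $\mathcal C$ we have
$$A_1+B_1E_1/E=O(r^2),\qquad E_1/E=O(1/r). \tag{10}$$

List the zeros of $E$ inside $\mathcal C$, with multiplicity, as $z+rv_1,\dots,z+rv_\mu$. Here $\mu=O(1)$, all $|v_i|\le3$, and we may take $v_1=0$ and $|v_2|=1$. For $|v|\le3$ write $B_1(z+rv)=\alpha+\alpha'v+O(Lr^2)$. Multiply the first relation in (10) by $((\zeta-z)/r)^j$ and integrate over $\mathcal C$. This gives
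$$\sum_{i=1}^\mu(\alpha+\alpha'v_i)\,v_i^j=O(Lr^2),\qquad 0\le j<\mu .$$
The linear map taking $(\alpha,\alpha')$ to these sums is injective. Indeed, if they all vanish, Vandermonde's determinant shows that $\alpha+\alpha'v=0$ at each of the distinct $v_i$, and there are at least two of them. The admissible configurations $(v_i)$ form a compact set, so $\alpha,\alpha'=O(Lr^2)$.

Hence $B_1=O(Lr^2)$ on $\mathcal C$, and (10) gives $A_1=O(Lr)$ there. By the maximum principle, $|W(z)|\le Lr\le Le^{-N^{2/5}}$. Step 3 now shows that $W$ has a zero within distance $O(1)$ of $z$. Each zero of $W$ accounts for $O(1)$ points $z$, and Step 4 completes the proof. ∎

### 3.3 Return Times

Let $u$ be a bounded filtered version of $\sigma$, and put $g=\hat u/2\pi=\Psi f/2\pi$. Let $N\to\infty$ through values given by Lemma 3.4, and set
$$\delta=\delta_N,\qquad\rho=e^{-\sqrt N},\qquad N_1=N^{2/3}.$$
For large $N$ we have $\delta\ll\delta_{N_1}\ll\rho$.

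Fix a smooth even function $\vartheta$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Split $u=u_0+u_1+u_2$ by means of the Fourier multipliers
$$\vartheta(\sqrt N\xi/2),\qquad\psi(\xi)=\vartheta(\xi/N)-\vartheta(\sqrt N\xi/2),\qquad1-\vartheta(\xi/N).$$
Since $u$ is bounded, $u_0=O(1)$ and $u_0'=O(N^{-1/2})$ uniformly. Lemma 3.1 and a dyadic decomposition give $|u_2(x)|\le Ce^{-cN}(1+|x|)^m$. In particular $u_2=o(1)$ on $|x|\le\delta^{-1/2}$.

It remains to study $u_1(x)=\langle g,\psi e^{ix\xi}\rangle$. The function $\psi$ is supported in $N^{-1/2}\le|\xi|\le N$, and $\|\psi\Psi\|_m\le N^C$.

*Approximation by a trigonometric sum.* Choose $\chi\in C_c^\infty(-1,1)$ whose integer translates add up to $1$. Put
$$\chi_k(\xi)=\chi(\xi/\delta-k),\qquad\xi_k=k\delta,\qquad\alpha_k=\langle g,\psi\chi_k\rangle .$$
If $\varphi$ is supported in an interval of length $2\delta$, then
$$|\langle g,\varphi\rangle|\le C\int|\hat\varphi|\le C(\sup|\varphi|+\delta\sup|\varphi'|),$$
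by the boundedness of $u$ and the Cauchy–Schwarz and Plancherel formulas. Therefore $\alpha_k=O(1)$ and
$$\langle g,\psi\chi_ke^{ix\xi}\rangle=\alpha_ke^{ix\xi_k}+O(\delta|x|).$$

Let $K$ be the set of $k$ with $\operatorname{dist}(\xi_k,Z_N)\le2\delta$, so that $|K|\le N^2$. The function $\chi^*=\sum_{k\notin K}\chi_k$ is supported at distance at least $\delta$ from $Z_N$. By Lemma 3.2, its contribution to $u_1(x)$ is at most $e^{-cN}\delta^{-C}$ when $|x|\le\delta^{-1/2}$. Thus
$$u_1(x)=\sum_{k\in K}\alpha_ke^{ix\xi_k}+o(1)\qquad\text{uniformly on }|x|\le\delta^{-1/2}. \tag{11}$$

*Counting the exceptional terms.* Call $v\in Z_N$ *irregular* if $|\mathrm{Im}\,v|\le2\delta$ and some $v'\in Z_N$ satisfies $\delta<|v-v'|\le3\rho$. Write $v=z/s$ and $v'=z'/s'$, and multiply both points by $\max(s,s')$. We obtain a zero of the kind counted in Lemma 3.4, together with its companion, for $b=\min(s,s')/\max(s,s')$. So the number of irregular points is
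$$O(|S_N|^2N/D)=O(N/\log^4N).$$

Divide the points $\xi_k$, $k\in K$, into *clusters*, cutting at every gap longer than $2\rho$. Suppose that $\xi_k$ lies within $2\delta$ of a point $v\in Z_N$ which is not irregular. Any $\xi_{k'}$, $k'\in K$, within $2\rho+5\delta$ of $\xi_k$ is within $2\delta$ of some $v'\in Z_N$ with $|v-v'|\le3\rho$. Then $|v-v'|\le\delta$, whence $|\xi_k-\xi_{k'}|\le5\delta$. The cluster of $\xi_k$ therefore has diameter at most $10\delta$.

Call a cluster *ordinary* if its diameter is at most $10\delta$ and its distance from $Z_{N_1}$ is at least $2\rho$. Let $K_0$ be the set of indices in all the other clusters. By the preceding paragraph, each point of a cluster of diameter greater than $10\delta$ lies within $2\delta$ of an irregular point. Moreover, each point of $Z_{N_1}$ is within $2\rho$ of only $O(1)$ clusters. Hence
$$|K_0|=O(N/\log^4N)+O(|Z_{N_1}|)=O(N/\log^4N).$$

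*Discarding the ordinary clusters.* Let $I$ be the index set of an ordinary cluster, and let $\xi_*$ be one of its points. The function $\vartheta_*(\xi)=\vartheta((\xi-\xi_*)/\rho)$ satisfies $\vartheta_*=\sum_{k\in I}\chi_k+\vartheta_*\chi^*$, so
$$\sum_{k\in I}\alpha_k=\langle g,\psi\vartheta_*\rangle-\langle g,\psi\vartheta_*\chi^*\rangle .$$
The support of $\psi\vartheta_*$ lies in $|\xi|\ge1/N_1$, at distance at least $\rho\ge\delta_{N_1}$ from $Z_{N_1}$. Lemma 3.2, applied with $N_1$, bounds the first term by $e^{-cN_1}\rho^{-m}N^C$. Applied with $N$, it bounds the second by $e^{-cN}\delta^{-C}$. Both bounds are $O(\rho)$, and thus
$$\sum_{k\in I}\alpha_ke^{ix\xi_k}=O(\rho+\delta|x|).$$
There are at most $N^2$ clusters, so (11) remains true with $K_0$ in place of $K$.

*Conclusion.* By Dirichlet's theorem on simultaneous approximation, there is an integer $n$ with $1\le n\le\lceil N^2\rceil^{|K_0|}$ such that, for $T=nN$, each $T\xi_k$, $k\in K_0$, is within $2\pi/N^2$ of $2\pi\mathbb Z$. We have $T\ge N$ and $\log T=O(N/\log^3N)$, so $T\le\delta^{-1/4}$.

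It follows that $u_1(x+T)-u_1(x)=o(1)$ on $|x|\le\delta^{-1/4}$. Taking $u_0$ and $u_2$ into account, we get
$$u(x+T)=u(x)+u_0(T)-u_0(0)+o(1)$$
uniformly on compact sets. Along a subsequence, the bounded numbers $u_0(T)-u_0(0)$ converge to some $\kappa$. Translation by $\kappa$ then maps the closure of the range of $u$ into itself. This set is compact, so $\kappa=0$, and Theorem 1 is proved. ∎

## 4 Smooth Activations

We show finally that Theorems 1 and 2 fail for infinitely differentiable functions. The construction uses a measure which is carried by numbers with long runs of equal digits, but whose Fourier transform tends to zero. Measures of this general kind go back to Lyons [11].

**Theorem 3** *There is a nonzero odd $C^\infty$ function $\sigma$, tending to zero at $\pm\infty$ together with all its derivatives, such that*
$$2\sigma(x/3)=\sigma(x-1)+2\sigma(x)+\sigma(x+1).$$

*Proof.* For each $j\ge4$, fix $j$ disjoint blocks of $l_j=\lfloor2^j/j\rfloor$ consecutive integers in $[2^j,2^{j+1})$, and select one of them uniformly at random. Put $\varepsilon_i=1$ for $i$ in the selected blocks, and let the remaining $\varepsilon_i$ be independent and uniform on $\{0,1,2\}$. Let $\mu$ be the law of
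$$\xi=\sum_{i\ge2}\varepsilon_i3^{-i}\in(0,1/3].$$

Fix $m$, and let $3^{n-1}\le x<3^n$. With probability tending to one as $n\to\infty$, none of the positions $n-m+1,\dots,n+1$ lies in a selected block. Given such a selection, summing over these digits bounds the conditional expectation of $e^{2\pi ix\xi}$ in modulus by
$$\frac{3^{-m-1}}{|\sin(\pi x3^{-n-1})|}\le\frac{3^{-m-1}}{\sin(\pi/9)} .$$
As $m$ is arbitrary, $\hat\mu$ tends to zero at infinity. By uniform approximation with trigonometric polynomials, the same is true of the transform of $\varphi\mu$, for each continuous $\varphi$ on $[0,1/3]$.

Let $p(\xi)=1+\cos2\pi\xi$. Define continuous functions $w_k\geq0$ on $[0,1/3]$, for $k\in\mathbb Z$, by
$$w_0=1,\qquad w_{k+1}(\xi)=p(3^k\xi)\,w_k(\xi).$$
Since $p\ge3/2$ on $[0,1/9]$, we have $w_k\le(3/2)^{k}$ for $k<0$.

If the $l$ digits of $\xi$ that follow position $i$ all equal $1$, then $3^i\xi$ is within $3^{-l}$ of $1/2$ modulo $1$, so $p(3^i\xi)\le C9^{-l}$. For large $k$, the first $k$ digits contain a selected block of length at least $ck/\log k$. Multiplying the bounds along this block, we find that, $\mu$-almost everywhere,
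$$w_k\le C^k\exp(-ck^2/\log^2k).$$

Hence the series
$$\sigma(x)=\sum_{k\in\mathbb Z}\int w_k(\xi)\sin(2\pi3^k\xi x)\,d\mu(\xi)$$
converges uniformly on $\mathbb R$, as does each differentiated series. Every term of these series tends to zero at infinity. The function $\sigma$ is odd, and $\sigma'(0)>0$. Finally, shifting the index gives
$$\sigma(x/3)=\sum_k\int w_k(\xi)\,p(3^k\xi)\sin(2\pi3^k\xi x)\,d\mu(\xi)=\sigma(x)+\tfrac12\big(\sigma(x-1)+\sigma(x+1)\big),$$
as desired. ∎

## References

[1] Albertini, F., E.D. Sontag, and V. Maillot, "Uniqueness of weights for neural networks," in *Artificial Neural Networks for Speech and Vision* (R.J. Mammone, ed.), Chapman and Hall, London, 1993, pp. 113-125.

[2] Bombieri, E., and W. Gubler, *Heights in Diophantine Geometry*, Cambridge University Press, Cambridge, 2006.

[3] Bogachev, L.V., G. Derfel, and S.A. Molchanov, "On bounded continuous solutions of the archetypal equation with rescaling," arXiv:1409.5648, 2014.

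[4] Bourouihiya, A., "On the linear independence of finite wavelet systems generated by Schwartz functions or functions with certain behavior at infinity," arXiv:1910.12289, 2019.

[5] Corless, R.M., P.M. Gianni, B.M. Trager, and S.M. Watt, "The singular value decomposition for polynomial systems," in *Proc. ISSAC 1995*, ACM Press, pp. 195-207.

[6] Daubechies, I., and J.C. Lagarias, "Two-scale difference equations I. Existence and global regularity of solutions," *SIAM J. Math. Anal.* **22**(1991): 1388-1410.

[7] Fefferman, C., "Reconstructing a neural net from its output," *Rev. Mat. Iberoamericana* **10**(1994): 507-555.

[8] Ito, Y., "Nonlinearity creates linear independence," *Adv. Comput. Math.* **5**(1996): 189-203.

[9] Kahane, J.-P., and R. Salem, *Ensembles Parfaits et Séries Trigonométriques*, Hermann, Paris, 1963.

[10] Kůrková, V., and P.C. Kainen, "Functionally equivalent feedforward neural networks," *Neural Computation* **6**(1994): 543-558.

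[11] Lyons, R., "The measure of non-normal sets," *Invent. Math.* **83**(1986): 605-616.

[12] Sussmann, H.J., "Uniqueness of the weights for minimal feedforward nets with a given input-output map," *Neural Networks* **5**(1992): 589-593.

[13] Vlačić, V., and H. Bölcskei, "Affine symmetries and neural network identifiability," arXiv:2006.11727, 2020.

[14] Wang, Y., and Z. Xu, "The regularity of refinable functions," arXiv:1109.1100, 2011.

[15] Zhang, L., "Linear independence of generalized neurons and related functions," arXiv:2410.03693, 2024.
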